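\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Sg}{\mathrm{Sg}}
\newcommand{\Near}{\mathbf{Sg}}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\R}{\mathcal{R}}

\title{Minimizing the number of leaves in a vertex-ranked minimum spanning tree for tree-additive distances: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{KL17a} introduced vertex-ranked minimum spanning trees (MSTs), in which a ranking of the vertices decides between edges of equal weight. Their main theorem concerns distances that are additive in a tree with positive edge lengths. It says that ranking the vertices by their maximum degree over all MSTs, smallest first, gives a vertex-ranked MST with the fewest leaves. We prove this theorem using only Kruskal's algorithm, the triangle inequality, and one exchange of edges. The proof needs neither the description of the MST as a contraction of the underlying tree nor a laminar family, and it covers every way of breaking ties in the ranking. For the same class of distances, it also shows that ranking by decreasing row sums of the distance matrix is optimal, which gives an $O(n^2)$ time algorithm on $n$ vertices.
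\end{abstract}

\section{Introduction}
Chow-Liu grouping \citep{Choi11} reconstructs a phylogenetic tree from the distances between its labeled vertices. It computes a minimum spanning tree (MST) of these distances and then builds a small phylogenetic tree around each internal vertex of the MST. These local problems can be solved in parallel \citep{Huang14}, which makes MSTs with few leaves attractive.

\citet{KL17a} observed that the method can fail if the MST is not unique, and repaired it by using vertex-ranked MSTs (VRMSTs). Their main theorem states that, for tree-additive distances, a VRMST with the minimum number of leaves is obtained by giving higher ranks to vertices with smaller $\dmax$. Here $\dmax(v)$ is the largest degree of $v$ in any MST. The work was developed further in a journal article \citep{KL17b} and a thesis \citep{K20}. Our comparisons refer to the arXiv version only; we have not examined the proofs in the later texts.

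The original proof rests on three lemmas. The first, adapted from \citet{Choi11}, shows by an eight-case analysis and the cut property that a VRMST is a contraction of the phylogenetic tree. The second constructs a laminar family that is common to all MSTs. The third expresses $\dmax$ as the size of a smallest cover by members of that family, and compares such covers to obtain an inequality $\dmax(l)\le\dmax(v)$ for certain pairs of vertices.

We avoid all of these structures. To count leaves, it is enough to know which vertices disconnect the VRMST, and a single triangle decides this (Lemma~\ref{lem:leaves}). To compare $\dmax(l)$ with $\dmax(v)$, we rank $l$ first and $v$ second, and hand the children of $l$ over to $v$ (Lemma~\ref{lem:strict}). The resulting inequality is strict. This matters, because the weak inequality alone does not force the algorithm to rank $l$ above $v$.

Several ingredients are borrowed. Surrogate vertices are due to \citet{Choi11}. The algorithm, the rank-based choice of surrogates, and the plan of making adjacent leaves the surrogates of hidden vertices are due to \citet{KL17a}, who also swap an edge in proving their weak inequality. The triangle argument is the classical reason why an MST lies in the relative neighborhood graph \citep{Toussaint80}. \citet{GSS26} apply it to midpoints of paths in tree metrics, for a different problem.

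\section{Terminology}
A phylogenetic tree $T$ is a finite tree with strictly positive edge lengths whose vertices are either labeled or hidden. Labeled vertices may be internal. Let $V$ be the set of labeled vertices and let $n=|V|\geq 2$; the case $n=1$ is trivial. We write $[x,y]$ for the path in $T$ between $x$ and $y$, and $d(x,y)$ for its length. The distance graph $G$ is the complete graph on $V$ with edge weights $d$.

Deleting hidden leaves and suppressing hidden vertices of degree two does not change $G$. We therefore assume that every hidden vertex has degree at least three. In particular, for any vertex $x$, each component of $T-x$ contains a labeled vertex.

Kruskal's algorithm \citep{Kruskal56} scans the edges in order of increasing weight, and accepts an edge unless earlier edges already connect its ends. Let $G_{<w}$ be the graph on $V$ formed by the edges lighter than $w$. We use two standard facts. When the scan reaches weight $w$, the accepted edges form a forest with the same components as $G_{<w}$. Moreover, the possible outputs, over all orders of edges of equal weight, are exactly the MSTs.

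\begin{definition}\label{def:vrmst}
A ranking is a bijection $\R\colon V\to\{1,\dots,n\}$, where $1$ is the highest rank. The VRMST $M_\R$ is the output of Kruskal's algorithm when the edges $ab$ are sorted lexicographically by
\[
\bigl(d(a,b),\ \min\{\R(a),\R(b)\},\ \max\{\R(a),\R(b)\}\bigr).
\]
\end{definition}
Thus, if $ac$ and $ab$ have equal weight and $c$ outranks $b$, then $ac$ precedes $ab$.

\begin{definition}
For a vertex $x$ of $T$, let $\Near(x)$ be the set of labeled vertices closest to $x$. The surrogate $\Sg_\R(x)$ is the highest-ranked member of $\Near(x)$.
\end{definition}
A labeled vertex is its own surrogate.

\section{Identifying the leaves of a VRMST}
\begin{lemma}\label{lem:leaves}
Let $\R$ be a ranking. A labeled vertex $v$ is a leaf of $M_\R$ if and only if $v$ is a leaf of $T$ and is not the surrogate of its neighbor in $T$.
\end{lemma}

\begin{proof}
We first show that
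\begin{equation}\label{eq:triangle}
\text{if $ab$ is an edge of $M_\R$ and $x\in[a,b]$, then $\Sg_\R(x)\in\{a,b\}$.}
\end{equation}
Suppose that $c=\Sg_\R(x)$ is neither $a$ nor $b$. We have
\[
d(a,c)\le d(a,x)+d(x,c)\le d(a,x)+d(x,b)=d(a,b),
\]
and if $d(a,c)=d(a,b)$ then $b\in\Near(x)$, so that $c$ outranks $b$. Hence $ac$ precedes $ab$. By symmetry, so does $bc$. Kruskal's algorithm therefore rejects $ab$, a contradiction.

Let $v$ be a leaf of $T$ whose neighbor $p$ has $\Sg_\R(p)\neq v$. Every path from $v$ to another vertex contains $p$. By \eqref{eq:triangle}, the only possible neighbor of $v$ in $M_\R$ is $\Sg_\R(p)$, so $v$ is a leaf of $M_\R$.

Otherwise $v=\Sg_\R(x)$, where $x$ is either $v$ itself, internal in $T$, or the neighbor of the leaf $v$. In the latter case $x$ is hidden, and so has degree at least three. In both cases $T-x$ has at least two components that do not contain $v$, and each contains a labeled vertex. By \eqref{eq:triangle}, no edge of $M_\R-v$ joins different components of $T-x$. Thus $M_\R-v$ is disconnected, and $v$ is not a leaf of $M_\R$.
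\end{proof}

\section{Constructing a VRMST with the fewest leaves}

\subsection{Attaining the maximum vertex degree}
For $v\in V$ and an edge weight $w$, let $c_w(v)$ be the number of components of $G_{<w}$, other than the one containing $v$, to which $v$ has an edge of weight $w$. The algorithm of \citet{KL17a} computes
\begin{equation}\label{eq:delta}
\dmax(v)=\sum_w c_w(v).
\end{equation}
We take this as the definition. The next lemma shows that it is indeed the largest degree of $v$ in an MST.

\begin{lemma}\label{lem:degree}
Every MST $M$ of $G$ satisfies $\deg_M(v)\le\dmax(v)$. Equality holds if $M=M_\R$ and $\R(v)=1$.
\end{lemma}

\begin{proof}
Among the edges of weight $w$ at $v$, a run of Kruskal's algorithm accepts none within the component of $G_{<w}$ containing $v$, and at most one into each other component. If $\R(v)=1$, these edges precede all other edges of weight $w$, so one is accepted for each of the $c_w(v)$ components. Now sum over $w$.
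\end{proof}

\subsection{Comparing the candidates for a surrogate vertex}
\begin{lemma}\label{lem:strict}
Let $h$ be a hidden vertex and let $l,v\in\Near(h)$. If $l$ is a leaf of $T$ adjacent to $h$, and $v$ is not such a leaf, then $\dmax(l)<\dmax(v)$.
\end{lemma}

\begin{proof}
Choose a ranking $\mathcal{Q}$ with $l$ first and $v$ second, and let $M=M_{\mathcal{Q}}$. By Lemma~\ref{lem:degree}, $\deg_M(l)=\dmax(l)$.

We claim that $\deg_M(v)\ge 2$. If $v$ is internal in $T$, this follows from Lemma~\ref{lem:leaves}. Otherwise the neighbor $p$ of $v$ lies strictly between $h$ and $v$, and every $u\in V$ satisfies
\[
d(p,u)\ge d(h,u)-d(h,p)\ge d(h,v)-d(h,p)=d(p,v).
\]
The first inequality is strict for $u=l$, because $d(p,l)=d(p,h)+d(h,l)$. So $\Near(p)$ contains $v$ but not $l$. Hence $\Sg_{\mathcal{Q}}(p)=v$, and Lemma~\ref{lem:leaves} again gives the claim.

Now root $M$ at $v$. For each of the $\dmax(l)-1$ children $u$ of $l$, replace the edge $lu$ by $vu$. The result is a spanning tree. It is an MST, since every $u\in V\setminus\{l\}$ satisfies
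\begin{equation}\label{eq:closer}
d(v,u)\le d(v,h)+d(h,u)=d(l,h)+d(h,u)=d(l,u).
\end{equation}
In this MST the degree of $v$ is at least $2+(\dmax(l)-1)$. By Lemma~\ref{lem:degree}, $\dmax(v)\ge\dmax(l)+1$.
\end{proof}

\subsection{Proving the optimality of the ranking}
Algo.~\ref{algo:main} is the algorithm of \citet{KL17a}, with its data structures left to Subsection~\ref{ssec:time}.

\medskip
\begin{algorithm}[H]
\caption{VRMST with the minimum number of leaves}\label{algo:main}
\KwIn{a distance graph $G$}
Compute $\dmax(v)$ for each $v\in V$ by \eqref{eq:delta}\;
Choose any ranking $\R$ in which $u$ outranks $v$ whenever $\dmax(u)<\dmax(v)$\;
\KwOut{$M_\R$}
\end{algorithm}
\medskip

\begin{thm}\label{thm:main}
If the weights of $G$ are additive in a phylogenetic tree with strictly positive edge lengths, then the output of Algo.~\ref{algo:main} has the minimum number of leaves among all VRMSTs of $G$.
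\end{thm}

\begin{proof}
Call a hidden vertex $h$ \emph{good} for a ranking if its surrogate is a leaf of $T$ adjacent to $h$. The good vertices correspond bijectively to the leaves of $T$ that are surrogates of their neighbors. By Lemma~\ref{lem:leaves}, for every ranking, the number of leaves of the VRMST equals the number of leaves of $T$ minus the number of good vertices.

Suppose that $h$ is good for some ranking. Then $\Near(h)$ contains a leaf $l$ adjacent to $h$. By Lemma~\ref{lem:strict}, the ranking $\R$ of Algo.~\ref{algo:main} places $l$ above every member of $\Near(h)$ that is not such a leaf. Hence $h$ is good for $\R$. Thus $\R$ has the largest possible number of good vertices, and $M_\R$ has the fewest leaves.
\end{proof}

\subsection{Implementation and time complexity}\label{ssec:time}
Sort the edges and scan the weight classes with a disjoint-set structure. Before performing the unions for weight $w$, look up the components at both ends of each edge of that weight. Counting the distinct other components seen from $v$ gives $c_w(v)$. A second sort and a run of Kruskal's algorithm give $M_\R$. The total time is $O(n^2\log n)$.

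The pseudocode of \citet{KL17a} splits this last run into pieces. For each $w$, it forms the multigraph whose vertices are the components of $G_{<w}$ and whose edges are the edges of weight $w$ between distinct components. A connected piece that is a tree is kept whole, and Kruskal's algorithm is run on each other piece. We read its comparison of edges as using the ranks of their original ends, in accordance with the authors' specification of the output as $M_\R$. A single run over all of $G$ makes the same decisions, because it reaches weight $w$ with exactly the components of $G_{<w}$, and different pieces do not interact. So Theorem~\ref{thm:main} applies to this implementation.

\section{Reducing the running time for tree-additive distances}
The proof of Theorem~\ref{thm:main} used only one property of $\R$: it places $l$ above $v$ whenever $h,l,v$ are as in Lemma~\ref{lem:strict}. A simpler ranking has the same property.

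\begin{cor}
Under the hypothesis of Theorem~\ref{thm:main}, let $D(v)=\sum_{u\in V}d(v,u)$, and let $\R$ be any ranking in which vertices with larger $D$ have higher rank. Then $M_\R$ has the minimum number of leaves among all VRMSTs of $G$. It can be computed with $O(n^2)$ additions and comparisons.
\end{cor}

\begin{proof}
Let $h,l,v$ be as in Lemma~\ref{lem:strict}. Put $x=v$ if $v$ is internal in $T$. Otherwise let $x$ be the neighbor of $v$; it differs from $h$, and it is hidden because it is closer to $h$ than $v$ is. In both cases some component of $T-x$ contains neither $h$ nor $v$. Choose a labeled vertex $u$ in that component. The path $[v,u]$ avoids $h$, so $u\neq l$ and \eqref{eq:closer} is strict for $u$. Summing \eqref{eq:closer} over $V\setminus\{l,v\}$ and adding $d(l,v)$ to both sides gives $D(v)<D(l)$. The proof of Theorem~\ref{thm:main} now applies to $\R$.

The row sums and the ranking take $O(n^2)$ operations. The edge order of Definition~\ref{def:vrmst} has no ties, so the algorithm of \citet{Prim57}, run with this order, also returns $M_\R$. It uses $O(n^2)$ comparisons.
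\end{proof}

\end{document}
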